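# Zero versus Unbounded Worst-Case Mistakes in Language Generation: An Optimal Query Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Han, Shi, Jiang and Gao [LHS+26] constructed, relative to a random oracle, a collection $\mathcal C^*$ of closure dimension zero on which an unbounded generator never errs. Each polynomial-query generator $G$, however, makes $2^{c_G\lambda}$ expected mistakes on the canonical enumeration of some target with a $\lambda$-bit seed. We show that, in the worst case over enumerations, the gap can be infinite.

Relative to a random oracle, we construct a collection that keeps both of their conclusions and on which, at every sufficiently large $\lambda$, no polynomial-query generator has any finite mistake bound. For every horizon $W$, some target and enumeration force $(1-2^{-\lambda})W-o_\lambda(1)$ expected mistakes in the first $W$ outputs. This rate is optimal. For $\mathcal C^*$ itself, we determine the optimal worst-case expected number of mistakes under a fixed polynomial query budget up to a factor $O(\lambda^2)$. It is doubly exponential in $\lambda$.

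Finally, we replace the oracle by a public advice string that all parties read sequentially, and require the zero-mistake generator to have polynomial-length outputs. For graph languages evaluable in polynomial time, a zero-versus-unbounded separation against polynomial-time generators then exists if and only if $\mathsf{NP}\ne\mathsf{RP}$.

## 1 Introduction

A language generator sees examples from an unknown language and must produce members it has not been shown. Every countable collection of infinite languages admits a generator that is eventually always correct [KM24]. For $N$ languages, at most $\log_2N$ mistakes suffice on every enumeration [KPR26]. If the languages share infinitely many strings, no mistake is necessary.

The last two guarantees depend on a search that may be expensive. Li, Han, Shi, Jiang and Gao [LHS+26, Theorem 3.9] proved that limiting the search to polynomially many random-oracle queries per output can raise the number of mistakes from zero to $2^{c_G\lambda}$. Here there are $2^\lambda$ targets, and $c_G>0$ depends on the generator. They also proved that, on their collection and its canonical enumerations, no positive constant works for all generators.

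Their zero-mistake guarantee holds on every enumeration. We ask what the query limit costs when the limited generator is held to the same standard.

**Common points as examples.** In [LHS+26], the strings common to all targets help the unbounded generator. They also help the adversary. A common string carries no information about the target, so an adversary who reveals only such strings forces the generator either to find another one or to guess.

**Main result.** Almost surely over a random oracle, our collection $\mathcal C^\dagger$ has the following properties (Theorem 3.5).

- **Information-theoretic ease.** Its closure dimension is zero. An unbounded generator makes no mistakes, and its output in round $t$ has length $O(\lambda+t)$. On $\mathcal C^*$, the first safe output typically has about $\lambda2^\lambda$ bits.
- **No finite mistake bound.** Let $\lambda$ exceed a threshold that depends only on the oracle. For every polynomial-query generator and every $W$, some target and enumeration force at least $(1-2^{-\lambda})W-\varepsilon_\lambda$ expected mistakes in the first $W$ outputs. The term $\varepsilon_\lambda$ is independent of $W$ and tends to zero. The same holds with $O(2^{\alpha(\lambda+t)})$ queries in round $t$, for any $\alpha<1$.
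- **Canonical hardness.** The exponential bound of [LHS+26] for canonical enumerations also holds.

The rate $1-2^{-\lambda}$ cannot be raised, and no single complete enumeration forces every polynomial-query generator to err infinitely often (Proposition 3.6).

**Two further results.** On the original collection $\mathcal C^*$, with $r(\lambda)(t+1)^d$ queries in round $t$ for a fixed polynomial $r$ and integer $d\ge0$, the optimal worst-case expected number of mistakes is almost surely, for large $\lambda$, within a factor $O(\lambda^2)$ of
$$
2^{-\lambda}\left(\frac{2^{\lambda(2^\lambda-1)}}{r(\lambda)}\right)^{1/(d+1)}
$$
(Theorem 4.1). In particular, the worst case of every polynomial-query generator eventually exceeds $2^{2^\lambda}$.

With a public advice string in place of the oracle, a zero-versus-unbounded separation for polynomial-time graph families with short common points is equivalent to $\mathsf{NP}\neq\mathsf{RP}$ (Theorem 5.2). The advice can be removed if some unary search problem with unique solutions is hard (Theorem 5.3).

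### 1.1 Technique overview

**Stalling reduces generation to search.** The adversary reveals the first $W$ common points. The generator then behaves identically on all targets, and every output other than a fresh common point is wrong for a definite fraction of them.

**Thinning keeps the search hard forever.** In $\mathcal C^\dagger$, the oracle marks on average a constant number of indices of each bit length. All targets agree at marked indices and, for large $\lambda$, differ pairwise elsewhere. After $t$ examples, a probe finds a new mark with probability at most $2^{-\lambda-t}$ on average. The expected number of successful rounds is therefore finite.

**Two searches give the upper bound on $\mathcal C^*$.** Common points of $\mathcal C^*$ have a fixed, doubly exponentially small density. While looking for one, a generator can use a point common to all but $d+1$ randomly chosen targets. This saves the factor $2^\lambda$ needed to approach the lower bound.

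**Chained witnesses replace the oracle.** We let the $n$th common index list the unique solutions of $n$ search problems. Any fresh common point then solves the next problem.

### 1.2 Computational context

Stalling with common strings is not new. Charikar and Pabbaraju [CP25, Theorem 7] use it to show that each deterministic membership-query algorithm fails to generate non-uniformly from some pair of languages. Their pair depends on the algorithm, and their measure is the time of the last mistake. We count mistakes, and one collection defeats all randomized generators within the query budget. The device also appears in [KPR26, Example 1].

Jimenez, Kozachinskiy and Opazo [JKO26] show that, if one-way functions exist, disjunctions of three literals have no polynomial-time generator with polynomially many mistakes. Their proof also rests on the difficulty of extending a list of valid strings. Their class is natural and its languages are finite, so our results do not subsume theirs.

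| Reference | Setting and assumption | Unbounded generator | Limited generator |
|---|---|---|---|
| [JKO26] | finite languages; one-way functions | $O(\log n)$ | superpolynomial |
| [LHS+26] | $\mathcal C^*$; random oracle; canonical order | $0$ | $>2^{c_G\lambda}$ |
| Theorem 4.1 | $\mathcal C^*$; random oracle; worst order | $0$ | $2^{\lambda2^\lambda/(d+1)-\Theta(\lambda)}$ |
| Theorem 3.5 | $\mathcal C^\dagger$; random oracle; worst order | $0$ | no finite bound |
| Theorem 5.2 | public advice; $\mathsf{NP}\ne\mathsf{RP}$; worst order | $0$ | no finite bound |

We take from [LHS+26] the model, the zero-mistake search, the planting argument used in Lemma 3.4, and the passage from average bounds to almost-sure bounds. Section 5 is related in spirit to student–teacher computation [KPS90] and to easy sets with hard certificates [HRW97].

**Organization.** Section 2 fixes the model. Section 3 proves the separation and its optimality. Section 4 treats $\mathcal C^*$, Section 5 removes the random oracle, and Section 6 discusses scope.

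## 2 Model and preliminaries

### 2.1 Mistake-bounded generation

We use the game of [LHS+26]. An adversary fixes a target $L_b$, with $b\in\{0,1\}^\lambda$, and an enumeration $\sigma=(x_1,x_2,\dots)$ that lists each of its elements once. In round $t\ge0$, the generator knows $1^\lambda,x_1,\dots,x_t$ and outputs $a_t$. This output is a *mistake* unless $a_t\in L_b\setminus\{x_1,\dots,x_t\}$. The generator keeps state, has private coins, may repeat its own outputs, and receives no feedback.

Write $\operatorname{mist}$ for the number of mistakes and $\operatorname{mist}_{<W}$ for the number in rounds $0,\dots,W-1$. Put
$$
\operatorname{worst}_\lambda(G)=\sup_{b\in\{0,1\}^\lambda,\ \sigma}\ \mathbb E_G\bigl[\operatorname{mist}(G,L_b,\sigma)\bigr].
$$
The enumeration is chosen before the coins are tossed.

A *uniform generator* is a single probabilistic oracle machine. It has *budget* $q$ if it makes at most $q(\lambda,t)$ queries in round $t$, for every oracle, valid history and coin sequence. It is *polynomial-query* if $q$ is a polynomial. Other computation is free, except in Section 5. We write $Q(\lambda,t)=\sum_{u\le t}q(\lambda,u)$.

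An *advised generator* also receives a finite string that may depend on $\lambda$ and the oracle, but not on the target or enumeration. Its budget must hold for every advice string.

### 2.2 Graph families and closure dimension

Let $\mathbb N=\{1,2,\dots\}$, let $|i|$ be the bit length of $i$, and write $N=2^\lambda$. A table of strings $F(b,i)$ defines a *graph family*
$$
L_b=\{\langle\lambda,i,F(b,i)\rangle:i\in\mathbb N\},\qquad \lambda\ge1,\quad b\in\{0,1\}^\lambda .
$$
The *canonical enumeration* $\sigma_b$ lists $L_b$ by increasing index.

At length $\lambda$, *column* $i$ is the map $b\mapsto F(b,i)$. Let $J_\lambda$ be the set of indices whose column is constant. Each $i\in J_\lambda$ gives a *common point*, which belongs to all $N$ targets.

A collection has *closure dimension zero* if, for every nonempty finite set contained in one of its languages, the languages containing that set have infinite intersection [LRT25].

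### 2.3 Random oracle and the two collections

The oracle $H$ assigns to each cell $(\beta,i)$, with $\beta$ a nonempty binary string and $i\in\mathbb N$, an independent uniform string of length $|\beta|$. The collection $\mathcal C^*$ of [LHS+26] is the graph family with $F=H$.

**Definition 2.1 (Marked graph collection).** The *marker cell* of $i$ is $(0^{|i|+1},i)$, and $i$ is *marked* if $H$ is all-zero on this cell. Let $M_\lambda$ be the set of marked $i$ with $|i|\ge\lambda$. The collection $\mathcal C^\dagger$ is the graph family with
$$
F(b,i)=\begin{cases}0,& i\in M_\lambda,\\ H(1b0^{2\lambda+2|i|},i),& i\notin M_\lambda.\end{cases}
$$
We call $(1b0^{2\lambda+2|i|},i)$ the *value cell* of $(b,i)$. All marker cells and value cells are distinct, including across different lengths $\lambda$.

### 2.4 Standard tools

We use the inequalities of Markov and Chebyshev, the Borel–Cantelli lemmas, the strong law of large numbers and Wald's identity. There are countably many machines and advice strings, so an almost-sure statement about each holds almost surely for all at once. Measurability is as in [LHS+26, Appendix A].

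**Fact 2.2 (Probing).** Let $X_1,X_2,\dots$ be independent, and suppose each is *good* with probability at most $p$. A procedure with independent side information that adaptively inspects at most $T$ of them inspects a good one with probability at most $Tp$.

Indeed, each newly inspected variable is good with conditional probability at most $p$.

The next two facts are used only in Section 5.

**Fact 2.3 ([VV86]).** If a probabilistic polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every Boolean formula that has exactly one, then $\mathsf{NP}=\mathsf{RP}$.

**Fact 2.4 ([Zac88]).** If $\mathsf{NP}\subseteq\mathsf{BPP}$, then the polynomial hierarchy equals $\mathsf{BPP}$.

## 3 The separation

We first establish the properties of $\mathcal C^\dagger$. Two lemmas about arbitrary graph families then turn them into ease and hardness. After checking canonical hardness, we assemble the main theorem.

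Let $m_1<m_2<\cdots$ list $M_\lambda$. The examples $\langle\lambda,m_1,0\rangle,\langle\lambda,m_2,0\rangle,\dots$ form a valid history for every target. Run $G$ on this history, and let $g_{\lambda,t}(H)$ be the probability, over its coins, that $a_t$ has tag $\lambda$ and an index in $M_\lambda\setminus\{m_1,\dots,m_t\}$.

**Lemma 3.1 (Construction).** The collection $\mathcal C^\dagger$ satisfies the following.

- **(S1) Evaluation.** $F(b,i)$ is computable in time $\operatorname{poly}(\lambda+|i|)$ with two queries.
- **(S2) Short common points.** Almost surely every $M_\lambda$ is infinite, and there is $C_H$ with $|m_{t+1}|\le C_H(\lambda+t)$ for all $\lambda\ge1$ and $t\ge0$.
- **(S3) Disagreement elsewhere.** Almost surely there is $\lambda_0(H)$ such that, for $\lambda\ge\lambda_0(H)$, every column outside $M_\lambda$ is injective. In particular, $J_\lambda=M_\lambda$.
- **(S4) Fresh marks are hidden.** For every generator with fixed advice, and all $\lambda,t$,
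$$
\mathbb E_H[g_{\lambda,t}]\le\bigl(Q(\lambda,t)+1\bigr)2^{-\lambda-t}.
$$

*Proof.* Property (S1) is immediate.

**(S2).** There are $2^{n-1}$ indices of length $n$, each marked independently with probability $2^{-n-1}$. The numbers of marks at different lengths are thus independent, with mean $1/4$ and variance at most $1/4$. By the strong law, the number $\mu(n)$ of marks of length at most $n$ is almost surely $n/4+o(n)$.

Hence $n/5-C\le\mu(n)\le n/3+C$ for all $n\ge0$ and some $C=C(H)$. So $M_\lambda$ has at least $n/5-\lambda/3-2C$ elements of length at most $n$, which gives (S2).

**(S3).** The probability that two length-$\lambda$ seeds have equal contents in their value cells at some index is at most
$$
\sum_{n\ge1}2^{n-1}\cdot2^{2\lambda}\cdot2^{-3\lambda-2n-1}=2^{-\lambda-2}.
$$
Apply the first Borel–Cantelli lemma.

**(S4).** Put $m_0=2^{\lambda-1}-1$. Then $M_\lambda\setminus\{m_1,\dots,m_t\}$ is the set of marked indices above $m_t$.

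The event $m_t=m$ depends only on the marker cells of indices at most $m$. Condition on this event, on those cells, on all non-marker cells, and on the coins. This fixes the first $t$ examples and leaves the marker cells above $m$ independent and uniform. Each of these cells yields a mark with probability at most $p_t$, where $p_0=2^{-\lambda-1}$ and $p_t=2^{-|m_t|-1}$ for $t\ge1$. Count the index of $a_t$ as one more inspection. Fact 2.2 gives
$$
\mathbb E_H[g_{\lambda,t}]\le\bigl(Q(\lambda,t)+1\bigr)\,\mathbb E_H[p_t].
$$

It remains to show $\mathbb E_H[p_t]\le2^{-\lambda-t}$ for $t\ge1$. If $|m_t|=\lambda+k-1$, then at least $t$ marks have lengths in $\{\lambda,\dots,\lambda+k-1\}$. The marking probabilities of these indices sum to $k/4$. A union bound over $t$-element sets of indices gives
$$
\mathbb P\bigl[|m_t|=\lambda+k-1\bigr]\le\frac{(k/4)^t}{t!}\le4^{-t}\binom{k+t-1}{t}.
$$
Therefore
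$$
\mathbb E_H[p_t]\le2^{-\lambda}4^{-t}\sum_{k\ge1}\binom{k+t-1}{t}2^{-k}=2^{-\lambda}4^{-t}2^{t}=2^{-\lambda-t}.\qquad\square
$$

For the next two lemmas, take any graph family in which every $J_\lambda=\{j_1<j_2<\cdots\}$ is infinite.

**Lemma 3.2 (Zero-mistake generation).** The family has closure dimension zero. The generator that outputs the unrevealed common point of least index makes no mistakes, and its index in round $t$ is at most $j_{t+1}$.

*Proof.* All languages containing a given example have the same length tag $\lambda$. Their intersection therefore contains the infinitely many common points of that length. Common points belong to every target, and at least one of $j_1,\dots,j_{t+1}$ is unrevealed in round $t$. $\square$

The *stalling enumeration* $\sigma_b^W$ lists the points of $L_b$ at $j_1,\dots,j_W$, and then the remaining points by increasing index. It is complete and distinct. Its index order depends on neither the target nor the generator.

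Run $G$ on the common points in increasing order. Call round $t$ a *hit* if $a_t$ has tag $\lambda$ and an index in $J_\lambda\setminus\{j_1,\dots,j_t\}$. Let $h_t$ be the probability of a hit, over the coins of $G$.

**Lemma 3.3 (Stalling).** Suppose no nonconstant column at length $\lambda$ takes the same value on more than $(1-\delta)N$ seeds, where $0<\delta\le1$. For a uniform seed $b$ and every $W$,
$$
\mathbb E_b\,\mathbb E_G\bigl[\operatorname{mist}_{<W}(G,L_b,\sigma_b^W)\bigr]\ge\delta\sum_{t<W}(1-h_t).
$$
One may always take $\delta=1/N$. If the nonconstant columns are injective, one may take $\delta=1-1/N$.

*Proof.* Fix the coins and a round $t<W$. The history, and hence $a_t$, is the same for all seeds. Suppose the round is not a hit. If $a_t$ is malformed, has the wrong tag, or uses a revealed index, it is a mistake for every seed. Otherwise its column is nonconstant, and it is a mistake for at least $\delta N$ seeds. Average over the coins and sum over $t$. $\square$

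**Lemma 3.4 (Canonical hardness).** Almost surely, the following holds for $\mathcal C^\dagger$. Every uniform polynomial-query generator $G$ has a constant $c_G>0$ such that, for all large $\lambda$, some seed $b$ satisfies
$$
\mathbb E_G[\operatorname{mist}_{<W}(G,L_b,\sigma_b)]>2^{c_G\lambda},\qquad W=2(\lceil2^{c_G\lambda}\rceil+1).
$$

*Proof.* We adapt the planting argument of [LHS+26, Lemma 3.2]. Let $G$ have budget $r(\lambda)(t+1)^d$ with $r$ a polynomial. Put $c_G=1/(2d+2)$ and $T=r(\lambda)W^{d+1}=2^{\lambda/2+o(\lambda)}$. Fix $t<W$.

Independently sample an oracle $H'$, a uniform seed $b$, and uniform strings $y_1,\dots,y_t$ with $|y_i|=3\lambda+2|i|+1$. Obtain $H$ from $H'$ by writing $y_i$ into the value cell of $(b,i)$ for each $i\le t$. Then $H$ is a random oracle independent of $b$, and the first $t$ canonical examples depend only on $H'$ and the $y_i$.

Run $G$ on these examples with oracle $H'$, allowing at most $T$ queries. This run is independent of $b$. Unless it queries a value cell of $b$, it coincides with the true run on the same coins. A correct $a_t$ in the true run therefore requires one of three events in the $H'$-run.

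1. It queries a value cell of $b$. This has probability at most $T2^{-\lambda}$.
2. It outputs an index $j>t$ in $M_\lambda$. The marker cells above $t$ are independent of the examples, so Fact 2.2 bounds this probability by $(T+1)2^{-\lambda-1}$.
3. It outputs an index $j>t$ together with the contents of the unqueried value cell of $(b,j)$. This has probability at most $2^{-\lambda}$.

Let $f_\lambda(H)$ be the fraction of correct outputs among the first $W$, averaged over seeds and coins. We have shown that $\mathbb E_H[f_\lambda]\le2(T+1)2^{-\lambda}$, which is summable in $\lambda$. So almost surely $f_\lambda<1/2$ for all large $\lambda$. Some seed then has more than $W/2>2^{c_G\lambda}$ expected mistakes. $\square$

**Theorem 3.5 (Zero versus unbounded mistakes).** Almost surely over $H$, the collection $\mathcal C^\dagger$ satisfies the following.

1. **(Recognizable.)** Given $b$, membership in $L_b$ is decidable in polynomial time with two queries. Each $L_b$ is infinite and polynomial-time enumerable with access to $H$.
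2. **(Information-theoretically easy.)** The closure dimension is zero. An unbounded generator makes no mistakes on any target or enumeration, and its output in round $t$ has length $O_H(\lambda+t)$.
3. **(No finite mistake bound.)** Let $G$ be a uniform or advised generator with budget $O(2^{\alpha(\lambda+t)})$, where $0<\alpha<1$. There are finite numbers $\varepsilon_\lambda=\varepsilon_\lambda(G,H)$ such that, for every $\lambda\ge\lambda_0(H)$ and every $W\ge1$,
$$
\mathbb E_b\,\mathbb E_G\bigl[\operatorname{mist}_{<W}(G,L_b,\sigma_b^W)\bigr]\ge(1-2^{-\lambda})W-\varepsilon_\lambda .
$$
In particular, $\operatorname{worst}_\lambda(G)=\infty$. If $G$ is uniform, then $\varepsilon_\lambda\to0$.
4. **(Canonically hard.)** The conclusion of Lemma 3.4 holds.

*Proof.* Part 1 follows from (S1). Part 2 follows from (S2), the inclusion $M_\lambda\subseteq J_\lambda$, and Lemma 3.2. Part 4 is Lemma 3.4.

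For part 3, first let $G$ be uniform and put $\varepsilon_\lambda=\sum_{t\ge0}g_{\lambda,t}$. By (S4),
$$
\mathbb E_H\sum_{\lambda\ge1}\varepsilon_\lambda\le\sum_{\lambda\ge1}\sum_{t\ge0}O\bigl((t+1)2^{-(1-\alpha)(\lambda+t)}\bigr)<\infty .
$$
So almost surely every $\varepsilon_\lambda$ is finite and $\varepsilon_\lambda\to0$.

For an advised machine, the same estimate shows that $\sum_tg_{\lambda,t}$ is almost surely finite for each fixed length and advice string. This holds simultaneously for the countably many triples of machine, length and string. It therefore holds for advice chosen as a function of $H$.

When $\lambda\ge\lambda_0(H)$, property (S3) gives $h_t=g_{\lambda,t}$. Lemma 3.3 with $\delta=1-2^{-\lambda}$ completes the proof. $\square$

Part 3 is best possible in two senses. The generator that shows this is identification by enumeration [Gol67] from a random starting point.

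**Proposition 3.6 (Optimality).** Suppose a graph family can be evaluated with $O(1)$ queries. There is a generator with budget $O(t+1)$ that, on every target and complete enumeration, makes finitely many mistakes and satisfies $\mathbb E_G[\operatorname{mist}_{<W}]\le(1-2^{-\lambda})W$ for all $W$.

*Proof.* Start with a uniformly random candidate seed. In each round, test the candidate against all examples, and advance to the next seed in cyclic order if it fails. Output the candidate's point at the least unrevealed index.

A candidate whose language is the target is never replaced and never errs. Any other candidate differs from the target at an index that is eventually revealed. The generator therefore stops erring after at most $N-1$ replacements. With probability $2^{-\lambda}$ it starts at the true seed and makes no mistakes. $\square$

## 4 Beyond the exponential floor on the original collection

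A column of $\mathcal C^*$ is constant with probability $1/K$, where $K=N^{N-1}$. This density does not decay with the index, so a randomized generator can eventually outrun the stalling adversary. We determine how many mistakes that takes.

Fix an integer $d\ge0$ and a nonzero polynomial $r=r(\lambda)$ with nonnegative integer coefficients. Put
$$
D=d+1,\qquad \tau=(K/r)^{1/D},\qquad B_\lambda=\tau/N .
$$
Thus $\log_2B_\lambda=\lambda2^\lambda/(d+1)-\Theta(\lambda)$.

**Theorem 4.1 (Doubly exponential mistakes on $\mathcal C^*$).** Almost surely over $H$, the following hold for $\mathcal C^*$ and the budget $r(\lambda)(t+1)^d$.

1. Every uniform generator satisfies $\operatorname{worst}_\lambda(G)\ge B_\lambda/(4\lambda^2)$ for all large $\lambda$. With $s(\lambda)$ bits of advice, for a polynomial $s$, the same bound holds with an extra factor $2^{-s(\lambda)}$.
2. Some uniform generator satisfies $\operatorname{worst}_\lambda(G)\le C(d+1)B_\lambda$ for all large $\lambda$, where $C$ is an absolute constant.

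*Proof of part 1.* Every $J_\lambda$ is almost surely infinite, by the second Borel–Cantelli lemma. Let $s=s(\lambda)$, with $s=0$ for a uniform generator. Put $W=\lfloor\tau/(\lambda^22^s)\rfloor$, which is positive for large $\lambda$. Fix an advice string and a round $t<W$, and set $j_0=0$.

Condition on $j_t$, on the length-$\lambda$ columns up to $j_t$, on all cells of other lengths, and on the coins. This fixes the first $t$ common points and leaves the later columns independent and uniform. Treat each query as an inspection of its whole column, and the output as one more inspection. Fact 2.2 gives
$$
\mathbb E_H[h_t]\le\frac{rW^D+1}{K}\le2\left(\frac W\tau\right)^{D}\le\frac{2}{\lambda^22^{s}} .
$$
By Markov's inequality and a union bound, the probability that some advice string has $\sum_{t<W}h_t\ge W/2$ is at most $4/\lambda^2$. Almost surely this happens at only finitely many lengths. At all other large lengths, Lemma 3.3 with $\delta=1/N$ gives
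$$
\operatorname{worst}_\lambda(G)\ge\frac{W}{2N}\ge\frac{B_\lambda}{4\lambda^22^s}.\qquad\square
$$

*Proof of part 2.* Take $\lambda$ large enough that $N\ge D+2$ and $B_\lambda\ge1$. The generator will ignore the examples.

**Step 1 (a regular oracle).** There are $Z=N^N$ possible columns. Put $R_k=8^kZ^3$ for $k\ge0$. By Chebyshev's inequality and a union bound, every possible column occurs between $R_k/(2Z)$ and $2R_k/Z$ times among the indices $1,\dots,R_k$, except with probability $4Z^2/R_k=4\cdot8^{-k}/Z$.

This is summable over $k$ and $\lambda$. So almost surely these frequency bounds hold for every $k$ at all large lengths. Fix such an oracle and length.

**Step 2 (searching for agreement).** Let $S$ be a set of at least two seeds, and put $K_S=N^{|S|-1}$. A *trial* at level $k$ draws $i$ uniformly from $\{1,\dots,R_k\}$ and queries $H(\beta,i)$ for $\beta\in S$ in order, stopping at the first disagreement. It succeeds if all the values agree.

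On a uniform column, a trial succeeds with probability $1/K_S$ and has expected cost at most $2+\sum_{u\ge1}N^{-u}\le3$. By Step 1, an actual trial succeeds with probability at least $1/(2K_S)$ and has expected cost at most $6$. Wald's identity bounds the expected cost of reaching a success by $12K_S$. A sequence of trials cut off after $24K_S$ queries therefore fails with probability at most $1/2$.

The *level-$k$ search on $S$* runs $\lfloor r2^{kD}/(48K_S)\rfloor$ independent such sequences and returns the point found by the first successful trial. It uses at most $r2^{kD}/2$ queries, and it fails with probability
$$
\phi_k(S)\le2\cdot2^{-r2^{kD}/(48K_S)} .
$$
All successful trials have the same cost. By symmetry, the returned index is therefore uniform among the indices up to $R_k$ at which $S$ agrees. There are at least $R_k/(2Z)\ge8^k$ such indices.

**Step 3 (the generator).** At the start, choose a set $X$ of $D$ cyclically consecutive seeds with a uniform first element. Let $S_1$ be the set of all seeds, and let $S_2=S_1\setminus X$.

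Epoch $k$ consists of the $2^k$ rounds with $2^k\le t+1<2^{k+1}$. Its total budget is at least $r2^{kD}$. The generator spreads the level-$k$ searches on $S_1$ and $S_2$ over these rounds, using fresh coins for each. Throughout epoch $k+1$, it outputs the point returned for $S_1$ if there is one, and otherwise the point returned for $S_2$. If both searches failed, and in epoch $0$, it outputs an arbitrary string.

**Step 4 (counting mistakes).** Fix a target $b$ and an enumeration. A mistake in epoch $k+1$ requires one of three events.

1. A returned index is revealed by the end of that epoch. Fewer than $2^{k+2}$ indices are revealed by then, and they do not depend on the coins. This event has probability at most $2\cdot2^{k+2}8^{-k}$.
2. The search on $S_2$ fails.
3. The search on $S_1$ fails and $b\in X$. These two conditions are independent, so the probability is $\phi_k(S_1)D/N$.

Over all epochs, the first event contributes at most $\sum_k2^{k+1}2^{k+3}8^{-k}=32$ expected mistakes. For the other two, define
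$$
\Phi(x)=\sum_{k\ge0}2^{k+2}\,2^{-(2^k/x)^D/48}.
$$
Splitting the sum at $2^k=x$ shows that $\Phi(x)=O(x)$ for $x\ge1$, with an absolute constant. Since $K_{S_1}=r\tau^D$ and $K_{S_2}=r(\tau/N)^D$,
$$
\mathbb E_G[\operatorname{mist}]\le33+\Phi(\tau/N)+\frac DN\,\Phi(\tau)=O(DB_\lambda).\qquad\square
$$

## 5 Beyond the random oracle

We now charge for running time. The evaluator and the generators may all read one fixed infinite binary string $z$, the *public tape*. Access is sequential, so $T$ steps reach only the first $T$ bits. The tape thus acts as polynomial advice that is known to everyone. A blank tape gives the ordinary uniform model.

**Definition 5.1.** A graph family with tape $z$ is *feasible* if:

- $F(b,i)$ is computable deterministically in time $\operatorname{poly}(\lambda+|i|)$; and
- for some polynomial $p$ and all $\lambda\ge1$, $t\ge0$, the set $J_\lambda$ has at least $t+1$ elements of length at most $p(\lambda+t)$.

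A probabilistic generator is *efficient* if round $t$ takes time polynomial in $\lambda+t+\sum_{u\le t}|x_u|$. A feasible family is *separating* if $\operatorname{worst}_\lambda(G)=\infty$ for every efficient $G$ and every $\lambda\ge1$.

By Lemma 3.2, every feasible family has closure dimension zero and a zero-mistake generator with outputs of length $\operatorname{poly}(\lambda+t)$.

**Witness chains.** Both theorems below use one construction. Let $V$ be a polynomial-time test, possibly reading $z$, and let $\ell$ be a polynomial with positive integer values. Suppose that, for each $n$, the test $V(1^n,\cdot)$ accepts exactly one string $w_n\in\{0,1\}^{\ell(n)}$. Let $j_n$ be the integer with binary expansion $1w_1\cdots w_n$, and set
$$
F(b,i)=\begin{cases}0,& i\in\{j_1,j_2,\dots\},\\ 1b,&\text{otherwise.}\end{cases}\tag{5.1}
$$
The family is feasible: to evaluate it, parse $i$ into blocks and run $V$ on each. For every $\lambda$, we have $J_\lambda=\{j_1,j_2,\dots\}$, and all other columns are injective. By Lemma 3.3, the family is separating provided that
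$$
\sum_{t\ge0}(1-h_t)=\infty\quad\text{for every efficient }G\text{ and every }\lambda.\tag{5.2}
$$
If round $t$ is a hit, the index of $a_t$ contains $w_{t+1}$ at a known position.

**Theorem 5.2 (Dichotomy with a public tape).**

1. If $\mathsf{NP}\ne\mathsf{RP}$, there is a separating family for some public tape.
2. If $\mathsf{NP}=\mathsf{RP}$, every feasible family, with any public tape, has an efficient generator with $\operatorname{worst}_\lambda(G)\le2^{-\lambda}$ for all $\lambda$.

*Proof.* **Part 1.** Divide $z$ into blocks, the $n$th of length $n$. Read an $n$-bit block as a formula with at most $n$ variables. Its *solutions* are its satisfying assignments, padded with zeros to length $n$. We use an encoding in which formulas can be padded to any greater length, and in which $0^n$ has the single solution $0^n$. Let $V(1^n,w)$ test whether $w$ solves block $n$. We construct $z$ in stages, so that every block has exactly one solution.

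List the pairs $(G,\lambda)$, where $G$ is a probabilistic machine with a polynomial clock, so that each pair occurs infinitely often. Suppose the first $n_0$ blocks have been fixed when we reach $(G,\lambda)$. Consider the following algorithm, which has these blocks and their solutions built in.

Given a formula, encode it as a block $\varphi$ of length $n>n_0$. Let $z_\varphi$ consist of the fixed blocks, $\varphi$ in position $n$, and zero blocks elsewhere. The solutions $w_1,\dots,w_{n-1}$ for this tape are known. Simulate $G$ with tape $z_\varphi$ on the examples $\langle\lambda,j_u,0\rangle$, $u<n$. Return the bits of the index of $a_{n-1}$ that occupy the position of $w_n$.

This algorithm runs in polynomial time. By Fact 2.3, it succeeds with probability less than $1/2$ on some $\varphi$ with exactly one solution. Extend the fixed part of the tape to agree with $z_\varphi$ through block $n$ and through every block that the clocked simulation could reach. However the tape is later continued, the pair $(G,\lambda)$ has $h_{n-1}<1/2$.

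On the final tape, each pair has $h_t<1/2$ for infinitely many $t$. Every efficient generator agrees on valid histories with a clocked machine, so (5.2) holds.

**Part 2.** In round $t$, seek an unrevealed index $i$ of length at most $p(\lambda+t)$ such that $F(b,i)=F(0^\lambda,i)$ for all $b\in\{0,1\}^\lambda$. Feasibility guarantees that one exists.

Whether such an index has a prescribed binary prefix is a $\Sigma_2^p$ question. Its input consists of $1^\lambda$, the history, the prefix, and the polynomially long part of $z$ that the evaluator can reach. By Fact 2.4, this question is in $\mathsf{BPP}$. Amplification and prefix search find a suitable $i$ in polynomial time, with error at most $2^{-\lambda-t-1}$. Output its common point. The errors sum to at most $2^{-\lambda}$. $\square$

A *unary search problem* is a polynomial-time test $V(1^n,w)$, with no tape, that accepts at least one $w\in\{0,1\}^{\ell(n)}$ for every $n$. It is *hard* if no probabilistic $\operatorname{poly}(n)$-time algorithm finds an accepted string with probability at least $2/3$ for every $n$. For example, a unary language in $(\mathsf{UP}\cap\mathsf{coUP})\setminus\mathsf{BPP}$ gives a hard problem with unique solutions.

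**Theorem 5.3 (Blank tape).** If some unary search problem with unique solutions is hard, there is a separating family with blank tape. Conversely, such a family implies that some unary search problem, possibly with many solutions, is hard.

*Proof.* Apply (5.1) to the hard problem, and suppose (5.2) fails for some $(G,\lambda)$. Choose $t_0$ with $\sum_{t\ge t_0}(1-h_t)\le1/3$. With probability at least $2/3$, the run of $G$ on the common points hits in every round $t\ge t_0$.

Build $w_1,\dots,w_{t_0}$ into an algorithm that simulates this run. In each round $t\ge t_0$, it reads $w_{t+1}$ from $a_t$, checks it with $V$, and uses it to form the next example. It aborts if a check fails. This finds $w_n$ in time $\operatorname{poly}(n)$ with probability at least $2/3$, a contradiction.

For the converse, take a separating family with blank tape. Listing $n$ distinct elements of $J_1$ of length at most $p(n)$ is a unary search problem, since membership in $J_1$ takes two evaluations. Suppose it is not hard. By repetition and verification, a generator could list $t+1$ common points in round $t$ with error at most $2^{-t-1}$, and output an unrevealed one. This would give $\operatorname{worst}_1(G)\le1$, a contradiction. $\square$

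**Remark 5.4 (Why common points must be short).** Without the second condition of Definition 5.1, no assumption is needed. Use (5.1) with $j_1=1$ and $j_{n+1}=2^{j_n}$. For large $t$, an efficient generator has no time to write a fresh common index, so $h_t=0$ and its mistakes are unbounded. The condition excludes this example, in which the only obstacle is output length.

## 6 Discussion

**What the lower bounds say.** Our stronger bounds concern the worst case over complete enumerations. The stalling order depends on the oracle and the horizon, so it is not one of the precommitted schedules of [LHS+26, Section 4]. A change of order is necessary on $\mathcal C^*$: for every $c>0$, some polynomial-query generator makes fewer than $2^{c\lambda}$ mistakes on its canonical enumerations at all large lengths [LHS+26, Proposition C.1]. Also, unbounded mistakes do not mean failure in the limit. By Proposition 3.6, a query-efficient generator can converge on every enumeration. What fails is any bound on its mistakes that is independent of the enumeration.

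**Open problems.** A factor $O(\lambda^2)$ separates the bounds in Theorem 4.1. The sufficient and necessary conditions in Theorem 5.3 differ by uniqueness of solutions. Finally, our separating families are built for the purpose, and we do not know whether a natural class with short common points has an infinite gap.
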